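# How Much Can a Secret Blur Hide? A Square-Root Law for Cyclic Convolution-based Unlearnable Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolution-based unlearnable dataset (CUDA) blurs each class with a secret $k\times k$ filter. The filter has one unit entry, the *spike*, and $k^2-1$ small random entries. We determine how much this hides from an optimal defender who sees the released distribution but no clean training image. We assume cyclic convolution and a spike that outweighs the other entries combined.

When the spike positions are known, we give an augmentation under which the secret entries move the Bayes log-odds by only $O(k)$ nats. This holds for every image distribution and does not depend on the resolution. For a fixed number of classes, consider tasks that keep Bayes error $e^{-\Lambda}$ under random shifts and random filtering of about CUDA's own strength. All such tasks are learned once $\Lambda\gg k$, without estimating the filters.

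This is optimal. For suitable image sizes and $1\ll\Lambda\ll k$, every defender is near chance on some such task. For $k\ll\Lambda\ll k^2$, the minimax error is $\exp(-\Theta(\Lambda^2/k^2))$. So $k^2$ secret parameters hide only order $k$ nats. If the spike positions are also secret, the threshold is at most of order $k^2$. It reaches that order for two classes and random entries of size at most $k^{-7}$.

## 1 Introduction

Unlearnable datasets are meant to let people publish data without making it useful for training [2]. Small additive perturbations can be undone by adversarial training [3]. Sadasivan, Soltanolkotabi and Feizi [1] therefore proposed CUDA, which convolves each class with its own random filter. They argue that the scheme is safe because the filters are private, and they test it against several adaptive defenses. Their theory treats one non-adaptive learner on a mixture of two Gaussians.

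Later defenses recover part of the lost accuracy in experiments [4, 5]. This leaves the basic security question open: *how much does the private filter hide from the best possible defender, on arbitrary data?*

We measure what is hidden in nats of evidence about the label. Call a task $\Lambda$-robust if it can be classified with error $e^{-\Lambda}$ after a random shift and a random filtering of about CUDA's strength. Some assumption of this kind is needed, since CUDA is intended for tasks whose labels survive filtering. A filter has about $k^2$ parameters, so a count of the keys suggests that it can hide $k^2$ nats. The random entries in fact hide only the square root of this.

**Theorem 1 (Informal).** *Consider CUDA with cyclic convolution, a dominant spike and a fixed number of classes. The defender receives the released distribution.*

1. *If the spike positions are known, one defender learns every $\Lambda$-robust task with $\Lambda\gg k$. For suitable image sizes and $1\ll\Lambda\ll k$, no defender can guarantee much more than chance.*
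2. *If the positions are secret, $\Lambda\gg k^2$ suffices. For two classes, blur parameter at most $k^{-7}$ and $1\ll\Lambda\ll k^2$, no defender can guarantee much more than chance.*

The formal statements are Theorems 2–4. The lower bounds hold against unlimited computation and unlimited released data.

The defense in the first part neither recovers the key nor erases it. Because convolutions commute, the key can be moved from the training distribution onto the test image. There it acts as fresh noise, and its effect on the log-likelihood concentrates. The mean effect may be as large as $k^2$, but it is the same for both classes being compared, so it cancels. Only a fluctuation of order $k$ remains.

The second part shows that this cancellation can be prevented. Hiding the $2\log_2 k$ bits of the spike position can square the protection given by all the other entries.

## 2 Related Works

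**Convolution-based unlearnability.** Li *et al.* [4] disturb CUDA images by random interpolation. Kim and Sandoval-Segura [5] combine random sharpening with low-pass filtering, and their sharpening is the closest precedent for our unblurring step. The evidence for both defenses is experimental. Huang *et al.* [6] study the effect of the filters on first-layer gradients and identify shifts of the spike as a source of class-wise bias.

**Guarantees for unlearnable data.** Tao *et al.* [3] justify adversarial training against perturbations in a given ball. Wang *et al.* [7] certify low accuracy for models whose parameters lie near a surrogate. Zhu *et al.* [8] relate unlearnability to mutual information between features. Class-wise transformations also appear in domain adaptation [9], where unlabeled target data are available. We know of no earlier matching bounds for CUDA over all defenders.

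**Tools.** The logarithmic representation of filters is from homomorphic filtering [10]. Theorem 4(a) is randomized smoothing [11, 12] in those coordinates. Our concentration step uses the Maurey–Pisier argument [13]. It is related to concentration of information [14], but needs no log-concavity.

The hard tasks are random-phase textures [15]. The mechanism behind Theorem 3 is noise accumulation in high-dimensional classification [16]. We borrow the phrase "square-root law" from steganography [17].

## 3 Learning from CUDA without the key

### 3.1 Preliminaries

Images are nonzero real arrays on $\mathbb Z_N^2$ with any number of channels. Filters act on each channel by cyclic convolution. We write $\hat s$ for the Fourier transform, $\delta_\ell$ for translation by $\ell$, and $\delta=\delta_0$. The filters $s^{-1}$, $e^s$ and $\log s$ are defined frequency by frequency. The Euclidean norm is $|\cdot|$, and $[x]=x/|x|$.

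Let $k=2h+1\ge3$ and $N>2k$. A *CUDA filter* $s$ is supported on $[-h,h]^2$. It equals $1$ at a uniformly random position $\ell$, and its other entries are independent and uniform on $[0,p]$. We write $s=\delta_\ell*(\delta+u)$. Throughout we assume

$$(k^2-1)\,p\le\theta<1, \tag{1}$$

so that $|\hat u|\le\theta$ at every frequency. The positive constants $c,C$ depend only on $\theta$ and may change from line to line.

A *task* is a list $P_1,\dots,P_K$ of image distributions, with equally likely labels. As in [1], the publisher is called the attacker and the learner is called the defender. The attacker draws independent CUDA filters $s_1,\dots,s_K$, independently of the task. An image $x$ of class $y$ is released as $s_y*x$, rescaled by a positive function of $s_y*x$.

The defender receives the law of each released class and outputs a possibly randomized classifier. Its *error* is the probability of misclassifying one clean test image, averaged over the filters.

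**Random unblurring.** Split $\mathbb Z_N^2$ into rings. Ring $r\ge1$ contains the points at $\ell_\infty$ distance in $((r-1)k,rk]$ from the origin, and ring $1$ also contains the origin. Fix $L\ge1$. Let $G$ have independent centered Gaussian entries, with standard deviation

$$\sigma_r=Lp\,\theta^{(r-1)/2}\quad\text{on ring } r.$$

Then $\mathbb E|G|^2\le CL^2k^2p^2$, while $\mathbb E|u|^2=(k^2-1)p^2/3$. So for $L=1$, $G$ has the same order of magnitude as CUDA's own perturbation. With two fresh CUDA filters $s,s'$, put

$$\mathcal U(x)=[\,e^G*s^{-1}*s'^{-1}*x\,].$$

Let $R_y^{\ell\ell'}$ be the law of $\mathcal U(x)$ for $x\sim P_y$, given that $s,s'$ have spike positions $\ell,\ell'$. The expected number of rival classes within $\lambda$ nats of the true one is

$$\mu(\lambda)=\frac1K\sum_y\sum_{j\ne y}\mathbb E_{\ell,\ell'}\,R_y^{\ell\ell'}\!\left(\log\frac{dR_y^{\ell\ell'}}{dR_j^{\ell\ell'}}\le\lambda\right).$$

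Density ratios are taken with respect to a common dominating measure and may be infinite. The function $\mu$ describes the clean task and does not involve the attacker's filters.

A task is *$\Lambda$-robust* if some classifier has error at most $e^{-\Lambda}$ on a uniformly random cyclic shift of $\mathcal U(x)$. We write $\mathcal E_{\rm pub}(\Lambda)$ for the minimax error over these tasks when the defender is told the spike positions. We write $\mathcal E_{\rm sec}(\Lambda)$ when it is not.

### 3.2 Limitations of existing works

The analysis in [1] bounds the accuracy of the Bayes classifier of the released data. It does not constrain a defender who first processes that data.

Guarantees for adversarial training and randomized smoothing do concern adaptive defenders. They rest on robustness to every perturbation in a ball. Section 5 gives tasks that we learn even though a filter much weaker than CUDA's maps one class exactly onto another. No classifier is robust in that sense on such tasks.

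### 3.3 Our method: pad and unblur

Suppose the spike positions $\ell_1,\dots,\ell_K$ are known. For each pair of classes $y\ne j$, the defender does the following.

1. **Pad.** Draw one CUDA filter with position $\ell_j$ and apply it to all released images of class $y$. Draw one with position $\ell_y$ and apply it to all released images of class $j$.
2. **Unblur.** Apply $\mathcal U$ independently to each resulting image, using positions $\ell_y,\ell_j$.
3. **Train.** Form the Bayes classifier between the two resulting distributions.

A clean test image $x$ is replaced by $[e^G*x]$, with a fresh $G$. The defender predicts a class that wins all of its comparisons, if there is one.

Padding gives the two classes identically distributed keys. Unblurring makes the test image look, on average over the keys, like a training image of its class.

## 4 Theory for adaptive defenders

Proofs are in the appendix. We first relate robustness to log-odds.

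**Lemma 1.** *A $\Lambda$-robust task satisfies $\mu(\lambda)\le(K+e^\lambda)e^{-\Lambda}$.*

The next lemma is the central step. It concerns any commuting family of transformations and assumes nothing about the data.

**Lemma 2.** *Let the additive group $\mathbb R^D$ act measurably on a standard Borel space, written $v\cdot x$. Let $T=\Phi(\gamma)$, where $\gamma$ is standard Gaussian and $\Phi$ is Lipschitz. Suppose its Jacobian satisfies $J_\Phi J_\Phi^\top\preceq B$ almost everywhere, for a fixed matrix $B$.*

*Take arbitrary random points $X_1,X_2$, a vector $\xi\sim\mathcal N(0,I_D)$ and copies $T,T_1,T_2$ of the key, all independent. Let $R_i$ be the law of $(\xi-T)\cdot X_i$, and let $Z=\xi\cdot X_1$. Then, almost surely,*

$$\log\frac{d(T_1\cdot R_1)}{d(T_2\cdot R_2)}(Z)=\log\frac{dR_1}{dR_2}(U)+\Delta,$$

*where $U=(-T_2)\cdot Z$ has law $R_1$ and, for every $\lambda>0$,*

$$\mathbb P(\pm\Delta\ge\lambda)\le\exp\left(-\frac1{10}\min\left\{\frac{\lambda^2}{\operatorname{Tr}B},\frac{\lambda}{\sqrt{\|B\|}}\right\}\right).$$

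To apply this to filters, let $\Sigma$ multiply ring $r$ by $\sigma_r$. Let real arrays $v$ act on unit-norm images by

$$v\cdot x=[\,e^{\Sigma v}*x\,]. \tag{2}$$

The logarithm of a filter spreads over the whole image, but its effective dimension is only of order $k^2$.

**Lemma 3.** *Take two independent CUDA filters with fixed spike positions. Then*

$$T=\Sigma^{-1}\big(\log(\delta+u)+\log(\delta+u')\big)$$

*satisfies the hypothesis of Lemma 2 with $\operatorname{Tr}B\le Ck^2/L^2$ and $\|B\|\le C/L^2$. Moreover, $|\Sigma^{-1}\log(\delta+u)|\le Ck/L$ always.*

**Theorem 2 (Main result).** *Assume (1) and known spike positions. For every task and every $\lambda>0$, the defender of Section 3.3 has error at most*

$$\mu(\lambda)+K\exp\left(-c\min\left\{\frac{\lambda^2L^2}{k^2},\ \lambda L\right\}\right).$$

The second term does not depend on the image size, the number of channels or the data. There is also a version for fitted models.

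**Corollary 1 (Finite samples).** *In the setting of Theorem 2, replace step 3 by the likelihood-ratio test between two fitted laws. Suppose each is fitted to $n$ processed images by an estimator that commutes with invertible filters followed by normalization.*

*Let $\tilde R_y^{\ell\ell'}$ be its output on $n$ samples from $R_y^{\ell\ell'}$, and assume $\mathbb E\,\mathrm{KL}(R_y^{\ell\ell'}\|\tilde R_y^{\ell\ell'})\le d$ for all $y,\ell,\ell'$. Define $\tilde\mu$ like $\mu$, using the fitted log-odds and averaging over the samples. Then the error is at most*

$$\tilde\mu(3\lambda)+\frac{K(d+2)}{\lambda}+K\exp\left(-c\min\left\{\frac{\lambda^2L^2}{k^2},\ \lambda L\right\}\right).$$

We turn to lower bounds. For $h\ge3$, let $\Omega$ contain one frequency from each pair $\{\omega,-\omega\}$ with $\omega\ne-\omega$ in $\frac{2\pi}{h}\mathbb Z_h^2$. Its size $m$ satisfies $h^2/4\le m\le h^2$.

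In the next lemma, $a$ is the mean log-spectrum of a class, $a+w$ is a test image, and $a+Y$ is what the release reveals.

**Lemma 4.** *Fix the spike position of a CUDA filter $s$ and let $Y=(\log|\hat s(\omega)|)_{\omega\in\Omega}$. Let $a\sim\mathcal N(0,\alpha^2I_m)$, $w\sim\mathcal N(0,\tau^2I_m)$ and $s$ be independent. Then the mutual information satisfies*

$$I(a+w;\,a+Y)\le\frac{Cm\alpha^4}{\tau^2k^2p^2}.$$

**Theorem 3 (Square-root law).** *Assume (1), that $h$ divides $N$, and that $2\log(4K)\le\Lambda\le ck^2/L^2$. Put $t=\Lambda L/k$. Then*

$$\frac1{4K}\,e^{-Ct^2}\le\mathcal E_{\rm pub}(\Lambda)\le3K\,e^{-ct^2}
\qquad\text{and}\qquad
\mathcal E_{\rm pub}(\Lambda)\ge1-\frac1K-Ct-e^{-\Lambda}.$$

For fixed $K$ and large $t$, this identifies the optimal error exponent up to a constant factor. Secret positions give a different threshold.

**Theorem 4 (Secret positions).** *Assume (1).*

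*(a) For all $K$ and $\Lambda$, $\ \mathcal E_{\rm sec}(\Lambda)\le\exp(-\Lambda/4+Ck^2/L^2)$.*

*(b) If $K=2$, $p\le k^{-7}$ and $3\le\Lambda\le ck^2/L^2$, then*

$$\mathcal E_{\rm sec}(\Lambda)\ge\frac12-C\left(\frac{\Lambda L^2}{k^2}\right)^{1/4}-e^{-\Lambda}.$$

## 5 Discussion

**Comparison with worst-case robustness.** In the tasks built for Theorem 3, an $h\times h$ filter maps class $y$ exactly onto class $j$. Its distance from $\delta$ is typically of order $kp\sqrt{\Lambda L^2/k^2}$. For $k/L\ll\Lambda\ll k^2/L^2$, this is much smaller than CUDA's perturbation. No classifier is then robust to all filters of CUDA's strength, yet our defender has small error.

**Why does the position matter?** It determines how many random entries lie far from the spike. It therefore acts as a secret noise level for part of the filter. The proof of Theorem 4(b) makes the difference between two classes look like a small change in that noise level.

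**Other commuting keys.** Lemma 2 also applies to additive class-wise patterns with $D$ independent pixels uniform on $[0,p]$. Take $v\cdot x=x+Lpv$ and $B=I/L^2$. After the corresponding augmentation, these patterns move the log-odds by $O(\sqrt D/L)$.

**Limitations and future directions.** The Toeplitz model in [1] uses zero padding. This agrees with cyclic convolution on images with a blank frame of width $h$, but general zero-padded filters do not commute and are not covered. Condition (1) includes the setting $k=3$, $p=0.1$ of [1], but not its stronger default settings.

Our constants are not optimized, and the lower bounds concern large $k$. Those bounds use synthetic real-valued images and do not show that CUDA protects any particular natural dataset. They also exclude defenders with additional clean data. We report no experiments. Extending Theorem 4(b) to all $p$ allowed by (1) remains open.

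## A Appendix

### A.1 Proof for Lemma 1

Let $f$ apply a uniform shift and then the classifier from the definition of robustness. For fixed positions,

$$R_y\big(\log(dR_y/dR_j)\le\lambda\big)\le R_y(f\ne y)+e^\lambda R_j(f=y).$$

Sum over $j\ne y$, and average over $y$ and the positions. The first terms contribute at most $(K-1)e^{-\Lambda}$. The second contribute at most $e^\lambda e^{-\Lambda}$. $\square$

### A.2 Proof for Lemma 2

**Densities.** Put $W=(\xi-T)\cdot X_1$, which has law $R_1$. Using a regular conditional law of $\xi$ given $W$, define

$$F(v,z)=\log\mathbb E\big[e^{\langle v,\xi\rangle}\mid W=z\big]-|v|^2/2,
\qquad g(z)=\mathbb E[\xi\mid W=z].$$

All exponential moments of $|\xi|$ are finite. Hence, for $R_1$-almost every $z$, the function $F(\cdot,z)$ is finite and smooth, with gradient $g(z)$ at the origin.

Shifting $\xi$ by $v$ shows that $d(v\cdot R_1)/dR_1=e^{F(v,\cdot)}$. So all translates of $R_1$ are equivalent measures. The same argument applies to the law of $Z$. Since $R_1$ is a mixture of translates of that law, the two are equivalent.

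The chain rule for densities gives, for fixed $v,w$ and almost every $z$,

$$F(v+w,z)-F(v,z)=F(w,(-v)\cdot z).$$

Use this for all rational $w$ and differentiate at $w=0$. For each $v$ and almost every $z$,

$$\nabla_vF(v,z)=g((-v)\cdot z). \tag{3}$$

**Decomposition.** Fix $t_1,t_2$, and multiply and divide by the density of $t_2\cdot R_1$. For almost every $z$,

$$\log\frac{d(t_1\cdot R_1)}{d(t_2\cdot R_2)}(z)=F(t_1,z)-F(t_2,z)+\log\frac{dR_1}{dR_2}\big((-t_2)\cdot z\big).$$

Since $Z$ is independent of the keys, this identity and (3) hold almost surely at the random keys and $z=Z$. Thus $\Delta=F(T_1,Z)-F(T_2,Z)$. Also $U=(\xi-T_2)\cdot X_1$ has law $R_1$.

**Concentration.** Let $f$ be locally Lipschitz and let $\gamma,\gamma'$ be independent standard Gaussians. Integrate the derivative of $f$ along $\gamma\sin\phi+\gamma'\cos\phi$, for $0\le\phi\le\pi/2$. At each $\phi$, the position and velocity are independent standard Gaussians. Jensen's inequality gives the Maurey–Pisier bound

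$$\mathbb E\,e^{a(f(\gamma)-f(\gamma'))}\le\mathbb E\,e^{b|\nabla f(\gamma)|^2},\qquad b=\pi^2a^2/8.$$

Apply it to $f=F(\Phi(\cdot),Z)$ and average over $Z$. By (3), and because $(-T)\cdot Z$ has law $R_1$,

$$\mathbb E\,e^{a\Delta}\le\mathbb E\,e^{b\,g(W)^\top Bg(W)}\le\mathbb E\,e^{b\,\xi^\top B\xi}=\det(I-2bB)^{-1/2}\le e^{2b\operatorname{Tr}B}$$

whenever $b\|B\|\le1/4$. The second inequality is conditional Jensen. Now take

$$a=\min\left\{\frac{2\lambda}{\pi^2\operatorname{Tr}B},\ \frac{\sqrt2}{\pi\sqrt{\|B\|}}\right\}.$$

Markov's inequality gives $\mathbb P(\Delta\ge\lambda)\le e^{-a\lambda/2}$. The lemma follows because $\Delta$ is symmetric and $\pi^2<10$. $\square$

### A.3 Proof for Lemma 3

Write each uniform entry as $p$ times the normal distribution function of a standard Gaussian. This map is $p$-Lipschitz. The derivative of $\log(\delta+u)$ in a direction $w$ is

$$\sum_{i\ge0}w*(-u)^{*i}.$$

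Both $u$ and the relevant directions $w$ are supported in ring $1$. So term $i$ is supported in the first $i+1$ rings, and it has norm at most $\theta^i|w|$. If $\Pi_r$ is the projection onto ring $r$, then

$$\|\Pi_rJ_\Phi\|\le j_r:=\frac{2p\,\theta^{r-1}}{(1-\theta)\sigma_r}=\frac{2\theta^{(r-1)/2}}{(1-\theta)L}.$$

By Cauchy–Schwarz,

$$|J_\Phi^\top v|^2\le\Big(\sum_rj_r|\Pi_rv|\Big)^2\le\Big(\sum_rj_r\Big)\sum_rj_r|\Pi_rv|^2.$$

We may therefore take $B=(\sum_rj_r)\sum_rj_r\Pi_r$. Ring $r$ has at most $9r^2k^2$ points, which gives both bounds on $B$.

The power series of the logarithm likewise gives $|\Pi_r\log(\delta+u)|\le|u|\theta^{r-1}/(1-\theta)$. Divide by $\sigma_r$, sum over $r$, and use $|u|\le kp$. $\square$

### A.4 Proof for Theorem 2

Fix the true class $y$, a rival $j$, and their spike positions. After padding, both classes have been translated by $\ell_y+\ell_j$. Unblurring cancels this translation, and normalization removes the attacker's rescaling.

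Under the action (2), the two padded keys are independent copies $T_1,T_2$ of the vector in Lemma 3. In the notation of Lemma 2, the training laws are $T_1\cdot R_1$ and $T_2\cdot R_2$, and the processed test image is $Z$. The laws $R_1,R_2$ equal $R_y^{\ell_y\ell_j},R_j^{\ell_y\ell_j}$ up to a common translation. This does not change the law of the log-odds.

Class $y$ strictly wins the comparison unless $\log(dR_1/dR_2)(U)\le\lambda$ or $\Delta\le-\lambda$. Lemmas 2 and 3 bound the probability of the second event. Sum over $j\ne y$, and average over $y$ and the positions. $\square$

### A.5 Proof for Corollary 1

Keep the notation of A.4. The processed samples are $T_i$ applied to independent samples of $R_i$. The fitted laws are therefore $T_i\cdot\tilde R_i$, with $\tilde R_1,\tilde R_2$ independent of $(T_1,T_2,Z)$. Put $U_i=(-T_i)\cdot Z$, which has law $R_1$. The fitted log-odds at $Z$ equal

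$$-\log\frac{dR_1}{d\tilde R_1}(U_1)+\Delta+\log\frac{dR_1}{d\tilde R_1}(U_2)+\log\frac{d\tilde R_1}{d\tilde R_2}(U_2).$$

Under $R_1$, the variable $\log(dR_1/d\tilde R_1)$ is at most $-\lambda$ with probability at most $e^{-\lambda}$. Its negative part thus has mean at most $1$, and its positive part has mean at most $d+1$.

So the first term is at most $-\lambda$ with probability at most $(d+1)/\lambda$. For the third term this probability is at most $e^{-\lambda}\le1/\lambda$. Conclude as in A.4. $\square$

### A.6 Proof for Lemma 4

Fold $s$ modulo $h$ by summing its entries over each residue class. The resulting array $S$ on $\mathbb Z_h^2$ satisfies $\hat S=\hat s$ on $\Omega$. Its entries are independent, and each is a constant plus a sum of between three and nine uniforms.

The density $f_i$ of $S_i$ is $C^1$ and vanishes to a finite order, at least two, at the ends of its support. Hence $\rho_i=(f_i'/f_i)(S_i)$ satisfies $\mathbb E\rho_i^2\le C/p^2$. With $S'=S-\mathbb ES$, we also have

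$$\mathbb E\rho_i=0,\qquad\mathbb E\,S_i'\rho_i=-1,\qquad|S_i'|\le9p/2.$$

Fix $\omega\in\Omega$, and let $M$ be the rank-two orthogonal projection onto the frequencies $\pm\omega$. The flow $S\mapsto e^{tM}S$ adds $t$ to $Y_\omega$ and fixes the other coordinates of $Y$. For smooth compactly supported $\varphi$, integration by parts gives $\mathbb E\,\partial_\omega\varphi(Y)=\mathbb E\,\varphi(Y)\psi_\omega$, where

$$-\psi_\omega=\operatorname{Tr}M+\langle MS,\rho\rangle=\langle M\,\mathbb ES,\rho\rangle+\sum_{i,j}M_{ij}\big(S_i'\rho_j+\mathbf 1_{i=j}\big).$$

By (1), $|M\,\mathbb ES|^2=2|\mathbb E\hat s(\omega)|^2/h^2\le8/h^2$. So the first term on the right has second moment at most $C/(kp)^2$.

The variables $S_i'\rho_j+\mathbf 1_{i=j}$ have bounded second moments. Two of them are orthogonal unless their index sets agree, since each has mean zero in each of its arguments. The sum therefore has second moment at most $C\|M\|_F^2=2C$. As $kp\le1$, we obtain $\mathbb E\psi_\omega^2\le C/(kp)^2$.

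If $Y'$ is $Y$ plus an independent nondegenerate Gaussian, its score is $-\mathbb E[\psi\mid Y']$. Its Fisher information is thus at most $Cm/(kp)^2$. De Bruijn's identity [18] says that the derivative of differential entropy in the variance of added isotropic Gaussian noise is half the Fisher information. So adding $\mathcal N(0,vI_m)$ to $Y'$ raises its entropy by at most $Cmv/(kp)^2$.

Finally, put $X=a+w$ and write

$$a=\frac{\alpha^2}{\alpha^2+\tau^2}X+e,$$

where $e$ is Gaussian and independent of $X$. Then $I(X;a+Y)$ is the increase in entropy when the first summand is added to $Y+e$. That summand has variance $v=\alpha^4/(\alpha^2+\tau^2)\le\alpha^4/\tau^2$ in each coordinate. $\square$

### A.7 Proof for Theorem 3

We use the bound $\mathbb P(\chi_n^2>5n)\le e^{-n}$ from [19], and the following fact.

**Lemma 5.** *Let $a\in\mathbb R^n$ have i.i.d. coordinates, distributed either as $\mathcal N(0,\alpha^2)$ or as the difference of two independent uniforms on $[0,\alpha]$. Let $\zeta$ be independent of $a$, with $\mathbb P(|\zeta|^2>n\sigma^2)\le2e^{-n}$. Then*

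$$\mathbb P(|a+\zeta|\le|\zeta|)\le3e^{-cn}+e^{-cn\alpha^2/\sigma^2}.$$

*Proof.* A Chernoff bound gives $|a|^2\ge n\alpha^2/12$, except with probability $e^{-cn}$. In that case the event forces $-\langle a,\zeta\rangle\ge n\alpha^2/24$. Given $\zeta$, this inner product is sub-Gaussian with variance proxy $\alpha^2|\zeta|^2$. $\square$

**Upper bound.** Apply Lemma 1 and Theorem 2 with $\lambda=\Lambda/2$. In the stated range $t^2\le\Lambda\le\Lambda L$, so the error is at most $3Ke^{-ct^2}$.

**A random task.** For small $c$, the range of $\Lambda$ forces $h\ge3$. Put $\tau=Lkp$ and $\alpha^2=C_1\Lambda\tau^2/m$, with $C_1$ chosen below. Draw independent $a_1,\dots,a_K\sim\mathcal N(0,\alpha^2I_m)$.

An image of class $y$ has spectrum supported on $\pm\Omega$, which is possible because $h$ divides $N$. Its phases on $\Omega$ are independent and uniform. Its log-magnitudes are $a_y+w$, with a fresh $w\sim\mathcal N(0,\tau^2I_m)$. All channels are equal.

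**The task is usually robust.** Let $\Pi$ project $\mathbb R^m$ orthogonally to the constant vector. Classify an image with log-magnitudes $X$ by minimizing $|\Pi(X-a_j)|$ over $j$. This rule is invariant under shifts and rescaling.

After unblurring, $\Pi X=\Pi a_y+\zeta$, where

$$\zeta=\Pi\big(w+\operatorname{Re}\hat G-\log|\hat s|-\log|\hat s'|\big),$$

with all transforms restricted to $\Omega$. We bound the filter terms separately.

- We have $\big|\log|\hat s|\big|\le|\hat u|/(1-\theta)$. Folding $u$ modulo $h$ and applying Parseval's identity gives $\sum_\Omega|\hat u|^2\le81h^4p^2$.
- Each residue class meets ring $r$ in at most $Cr^2$ points. So the folded entries of $G$ are independent with variance at most $CL^2p^2$. Hence $\sum_\Omega|\hat G|^2\le Ch^4L^2p^2$, except with probability $e^{-h^2}$.

Together with $|w|^2\le5m\tau^2$, these give $|\zeta|^2\le Cm\tau^2$, except with probability $2e^{-m}$.

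Apply Lemma 5 to $\Pi(a_y-a_j)$ in dimension $m-1$. Choose $C_1$ large and then $c$ small. The error of the classifier, averaged over tasks, is at most $4Ke^{-3\Lambda}\le e^{-2\Lambda}$. By Markov's inequality, the task is $\Lambda$-robust with probability at least $1-e^{-\Lambda}$. The same estimates show that this classifier is accurate on clean and on released images.

**No defender learns it.** Uniform phases absorb the phases of the filter. The released law of class $j$ is therefore determined by $a_j+Y_j$, with $Y_j$ as in Lemma 4. Give the defender all these vectors and all spike positions.

Given this information and the test label $y$, let $Q_y$ be the law of the test log-magnitudes. The test phases are independent of everything else. The random measures $Q_1,\dots,Q_K$ are i.i.d., with mean $\bar Q=\mathcal N(0,(\alpha^2+\tau^2)I_m)$. By Lemma 4,

$$\iota:=\mathbb E\,\mathrm{KL}(Q_y\|\bar Q)\le\frac{Cm\alpha^4}{\tau^2k^2p^2}\le Ct^2.$$

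If every $Q_y$ were replaced by $\bar Q$, every classifier would have accuracy $1/K$. By Pinsker's inequality, the actual accuracy is at most $1/K+\sqrt{\iota/2}$.

For the exponential bound, let $H(Q,Q')=\int\sqrt{qq'}$, where lower-case letters denote densities. Jensen's inequality gives $H(Q,Q')\ge e^{-\mathrm{KL}(Q\|Q')/2}$. By independence and Cauchy–Schwarz,

$$\mathbb E\,H(Q_1,Q_2)=\int(\mathbb E\sqrt{q_1})^2\ge\big(\mathbb E\,H(Q_1,\bar Q)\big)^2\ge e^{-\iota}.$$

The average error of any defender is thus at least

$$\frac1K\,\mathbb E\!\int\min(q_1,q_2)\ge\frac1{2K}\,\mathbb E\,H(Q_1,Q_2)^2\ge\frac{e^{-2\iota}}{2K}.$$

Discarding the tasks that are not robust lowers either error bound by at most $e^{-\Lambda}$. For small $c$ we have $2\iota\le\Lambda/2$. Since $e^{-\Lambda/2}\le1/(4K)$, it follows that $e^{-\Lambda}\le e^{-2\iota}/(4K)$. $\square$

### A.8 Proof for Theorem 4

**Part (a).** Apply a fresh uniform shift and a fresh $e^G$ to every training and test image, and normalize. The shift absorbs the translation caused by the spike.

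Let $X$ be a normalized, uniformly shifted clean image with label $y$. Under (2), a test example is $(\xi\cdot X,y)$ and a training example is $((\xi+T_y)\cdot X,y)$. Here $T_y=\Sigma^{-1}\log(\delta+u_y)$, and $|T_y|\le\kappa:=Ck/L$ by Lemma 3.

The Gaussian likelihood ratio has second moment at most $e^{\kappa^2}$ in either direction. By Cauchy–Schwarz, a classifier with error $\eta$ under one of these two laws has error at most $e^{\kappa^2/2}\sqrt\eta$ under the other.

The test law has Bayes error at most $e^{-\Lambda}$, since a classifier can apply the two inverse filters itself. So the Bayes classifier of the training law has training error at most $e^{\kappa^2/2-\Lambda/2}$. Its test error is at most $e^{3\kappa^2/4-\Lambda/4}$.

**Part (b).** Let $b=\lceil C_2(\Lambda L^2k^2)^{1/4}\rceil$, with $C_2$ large. For small $c$ we have $2b\le h$.

For an array $x$ with nonvanishing spectrum, let $\operatorname{cep}x$ be the even array whose transform is $\log|\hat x|$. For a CUDA filter, $\operatorname{cep}s$ is the even part of $\log(\delta+u)$. Define a surjective linear map from even arrays to $\mathbb R^{b\times b}$ by

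$$(Az)_{ij}=2\sum_{q\ge0:\ i+qb\le h}(-1)^q\,z_{(h+i+qb,\ j)},\qquad1\le i,j\le b.$$

Let $Y=A\operatorname{cep}s$. Let $a\in\mathbb R^{b\times b}$ be independent of $s$, with i.i.d. entries that are differences of two independent uniforms on $[0,p]$. We first show that

$$d_{\rm TV}(Y\pm a,\ Y)\le Cb/k. \tag{4}$$

*The linear term.* Let $\ell=(\ell^1,\ell^2)$ be the spike position, and put $J=|\ell^1|$. Except with probability $4b/k$, we have $J\ge b$ and $|\ell^2|\le h-b$. Fix such a position.

Take $n=(h+i,j)$ with $1\le i\le h$ and $1\le j\le b$. If $i\le J$, exactly one of $n,-n$ lies in the window supporting $u$. If $i>J$, neither does. So the variables $u_n+u_{-n}$ are independent uniforms for $i\le J$, and zero otherwise.

If $\log(\delta+u)$ is replaced by $u$, then $Y$ has the law $\nu_J$ of the array

$$\Big(\sum_{q\ge0:\ i+qb\le J}(-1)^qV_{i+qb,\,j}\Big)_{ij},$$

where the $V$'s are independent and uniform on $[0,p]$. This formula defines $\nu_J$ for every $J\ge0$. Increasing $J$ by $2b$ adds two terms of opposite sign to each entry. Hence adding $a$ turns $\nu_J$ into $\nu_{J+2b}$. For a uniform spike position, $d_{\rm TV}(J,J+2b)\le4b/k$.

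*The remainder.* Put $\beta=k^2p\le1/2$. The array $\log(\delta+u)-u$ has $\ell_1$ norm at most $\beta^2$. Its derivative has $\ell_1$ operator norm at most $2\beta$. Taking the even part and applying $A$ does not increase the $\ell_1$ norm.

Condition on all filter entries except the $b^2$ that appear with $q=0$. Write those as $pv$, with $v$ uniform on the unit cube. Up to an additive constant,

$$Y/p=v+e(v),\qquad\|e\|_\infty\le\epsilon,\qquad\|J_e\|_{1\to1}\le\epsilon,\qquad\epsilon=pk^4.$$

This map is injective, and its Jacobian determinant is at least $(1-\epsilon)^{b^2}$ in absolute value. Its image lies in the concentric cube of side $1+2\epsilon$. The total variation distance between $v+e(v)$ and $v$ is therefore at most

$$\left(\frac{1+2\epsilon}{1-\epsilon}\right)^{b^2}-1\le Cpk^6\le C/k.$$

Thus the law of $Y$ is within $Cb/k$ of $\mathbb E\,\nu_J$. Adding $a$ changes that mixture by at most $4b/k$. Since $a$ is symmetric, (4) follows.

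*A random task.* Complete $A$ to a linear coordinate system $(A,A')$ on even arrays. For a large number $M$, draw $a_1,d_1,d_2$ with independent $\mathcal N(0,M^2)$ coordinates, and put $a_2=a_1+a$.

An image $x$ of class $y$ has equal channels and satisfies

$$A\operatorname{cep}x=a_y,\qquad A'\operatorname{cep}x=d_y+w,$$

with a fresh $w\sim\mathcal N(0,M^4I)$. Its phases are independent and uniform, subject to $x$ being real.

*No defender learns it.* The released laws and the test magnitudes are determined by

$$D_j=a_j+A\operatorname{cep}s_j-a_y,\qquad d_j+A'\operatorname{cep}s_j\quad(j=1,2),\qquad a_y,\qquad d_y+w,$$

through a map that does not depend on $y$. The test phases carry no information.

Let $M\to\infty$ with the other parameters fixed. Replacing $d_y+w$ by $w$ costs $o(1)$ in total variation, because $\mathbb E|d_y|=O(M)$. Given the filters and $a$, the vectors $a_y$ and $d_j+A'\operatorname{cep}s_j$ are independent Gaussians with bounded means and variance $M^2$. Centering them also costs $o(1)$. Only $(D_1,D_2)$, which is a function of the filters and $a$, then depends on the label.

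Let $Y_1,Y_2$ be independent copies of $Y$. The pair $(D_1,D_2)$ is distributed as $(Y_1,Y_2+a)$ if $y=1$, and as $(Y_1-a,Y_2)$ if $y=2$. By (4), both laws are within $Cb/k$ of the law of $(Y_1,Y_2)$. For large $M$, every defender therefore has average error at least $1/2-Cb/k$.

*The task is usually robust.* Predict the class whose $a_j$ is nearest to $A\operatorname{cep}x$. Shifts do not change $\operatorname{cep}x$. Rescaling changes only its entry at the origin, which $A$ ignores. Unblurring adds

$$\zeta=A\big(\operatorname{cep}e^G-\operatorname{cep}s-\operatorname{cep}s'\big).$$

Every entry of $A\operatorname{cep}s$ is at most $pk/b+\beta^2\le2pk/b$ in absolute value. The entries of $A\operatorname{cep}e^G$ are independent centered Gaussians with variance at most $2L^2p^2k/b$. So Lemma 5 applies with $n=b^2$, $\alpha=p$ and $\sigma=CLpk/b$. For large $C_2$, the error averaged over tasks is at most

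$$3e^{-cb^2}+e^{-cb^4/(L^2k^2)}\le4e^{-3\Lambda}\le e^{-2\Lambda}.$$

The task is thus $\Lambda$-robust except with probability $e^{-\Lambda}$. Discard the other tasks and use $b/k\le C(\Lambda L^2/k^2)^{1/4}$. $\square$
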